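# Hidden Universality of Wasserstein GANs: Training Against Two-Layer ReLU Discriminators Is EXP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

With a two-layer discriminator and a generator of unrestricted width, Wasserstein GAN training is a convex problem over the generated distribution. For linear and quadratic activations it reduces to matching means or covariances, and can be solved in polynomial time. We show that for ReLU activation, computing its value to a prescribed number of bits is EXP-complete. No deterministic polynomial-time algorithm exists, and this conclusion needs no complexity assumption. The cause is a universality property. For any function $f$ computable in exponential time, we construct a training set of polynomial size on which every optimal generator samples $(a,f(a))$, with $a$ uniform, up to a fixed local decoding. Optimal generators can therefore require exponentially many modes, and locating even one of their samples is EXP-hard.

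## 1 Introduction

A Wasserstein GAN (WGAN) trains a generator against a discriminator that compares averages over real and generated samples (Arjovsky et al., 2017). Its difficulties are usually attributed to non-convex parameterizations, missing saddle points, or unstable dynamics. One may hope that once these obstacles are removed, the optimal generator is a simple and computable function of the data.

Sahiner et al. (2022) confirmed this hope for two-layer discriminators with linear or quadratic activation. The generator then matches means or covariances, and in the quadratic case it is given by singular value thresholding. For ReLU activation they showed that the generator matches *piecewise* means, and they gave a convex program for one-dimensional data. In higher dimension they obtained a game with coupled constraints. This left open whether the game can be solved efficiently, and whether its solution has a comparable description.

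We show that in the population problem, where the generator receives fresh noise, both answers are negative. Piecewise mean matching against a small training set can force the generator to carry out an arbitrary exponential-time computation.

**Table 1.** Population WGAN with a two-layer discriminator and $n$ training points in $\mathbb R^d$. The first row and the first two columns follow from Sahiner et al. (2022).

| | Linear activation | Quadratic activation | ReLU activation |
|---|---|---|---|
| Matched statistics | mean | covariance | piecewise means |
| Optimal generator | shrunken mean | thresholded spectrum | **any exponential-time computation** |
| Modes needed (worst case) | $1$ | at most $2d$ | $\mathbf{2^{n^{\Omega(1)}}}$ |
| Computing the value | polynomial time | polynomial time | **EXP-complete** |

**Contributions.**

- We prove that optimal generators against two-layer ReLU discriminators are universal for exponential time. This holds with or without biases and at every discriminator width.
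- We determine the complexity of the training problem, which gives an unconditional lower bound.
- We derive lower bounds on the number of modes, on finding one optimal sample, and on the size of generators of any depth.

### 1.1 Related Work

Regularized two-layer supervised networks have convex formulations whose optima use at most $n+1$ neurons (Pilanci & Ergen, 2020). Finding the best neuron to add is NP-hard (Bach, 2017). Training a fixed architecture is $\exists\mathbb R$-complete, and hence lies in PSPACE (Bertschinger et al., 2023).

For GANs, Farnia & Ozdaglar (2020) give examples without equilibria. Arora et al. (2017) construct $\varepsilon$-equilibria of size polynomial in $1/\varepsilon$. Lei et al. (2020) prove NP-hardness of a stationarity question for a ReLU min-max objective. Chen et al. (2022) show, under a cryptographic assumption, that fooling discriminators does not imply learning. Local min-max optimization has PPAD-hardness and black-box lower bounds (Daskalakis et al., 2021; Bernasconi et al., 2026). We know of no earlier unconditional superpolynomial time bound for a GAN objective with explicitly given data.

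Zero-sum games whose payoffs are given by arbitrary circuits are EXP-hard (Feigenbaum et al., 1995; see also Fortnow et al., 2008). Our difficulty is that the payoff is a fixed ReLU, both players range over Euclidean space, and only the training set and the regularization parameter can be chosen.

We borrow several ideas:

- Lemma 4.1 restates the low-degree argument of Feige & Kilian (1997) as a linear system; see also Kalai et al. (2016).
- Lemma 4.2 is in the spirit of the universality of transportation polytopes (De Loera & Onn, 2006).
- Lemma 3.2 uses faces of the correlation polytope (Pitowsky, 1991), secret-shared wires (Ishai et al., 2003), and pairwise pads (Chaum, 1988).
- Encoding constraints in the farthest vertices of a parallelotope goes back to Bodlaender et al. (1990).

The new step is the embedding into a WGAN in Section 3.

### 1.2 Preliminaries

Let $\mu$ be the empirical law of $x_1,\dots,x_n\in\mathbb Q^d$, and let $\nu$ be the law of the generator output $g$. A discriminator has the form
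$$D(x)=\sum_{j=1}^{m_d}v_j(u_j^\top x+b_j)_+,\qquad \|u_j\|\le1,\quad \sum_j|v_j|\le1 .$$
The biases $b_j$ are either all zero or unrestricted. With the output penalty used by Sahiner et al., the training problem is
$$\min_\nu\max_D\ \mathbb E_\mu D(x)-\mathbb E_\nu D(g)+\lambda\,\mathbb E_\nu\|g\|^2. \tag{1}$$
For every width $m_d\ge1$, the inner maximum equals
$$J(\nu)=\Delta(\nu)+\lambda\,\mathbb E_\nu\|g\|^2,\qquad \Delta(\nu)=\sup_{\|u\|\le1,\,b}\big|\mathbb E_\mu(u^\top x+b)_+-\mathbb E_\nu(u^\top g+b)_+\big|, \tag{2}$$
where $b=0$ in the bias-free case. The function $J$ is convex, and $J^*$ denotes its infimum over laws with finite second moment.

Two-layer ReLU generators with biases and Gaussian noise approximate every such law in the $W_2$ metric, in which $J$ is continuous. So $J^*$ is also the infimum over these networks.

If weight decay replaces the norm constraint on $D$, the problem becomes (Sahiner et al., Lemma 3.1)
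$$\min_\nu\ \mathbb E_\nu\|g\|^2\quad\text{s.t.}\quad\Delta(\nu)\le\beta. \tag{3}$$

We write $A\lesssim B$ if $A\le2^{\mathrm{poly}}B$, for a fixed polynomial in the size of the instance at hand. We set $\operatorname{sign}(0)=1$.

## 2 Overview of Main Results

A *local decoder* maps $\mathbb R^d$ to bit strings, each bit being the parity of the signs of four fixed coordinates. All proofs are in the Appendix.

**Theorem 2.1 (Universality).** *Let $f:\{0,1\}^k\times\{0,1\}^k\to\{0,1\}^k$ be computable in time $2^{\mathrm{poly}(k)}$. Given $z\in\{0,1\}^k$, one can compute in polynomial time a training set of $2d$ points in $\mathbb Q^d$ with entries of magnitude $\mathrm{poly}(k)$, rationals $\lambda,\beta>0$, and a local decoder, such that the following hold with or without biases.*

*(a) $J$ has a minimizer $\nu^*$ with finite support and rational weights. It forms a saddle point of (1) with a discriminator of finite width.*

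*(b) Let $J(\nu)\le J^*+\varepsilon$ with $0\le\varepsilon\le1$. The decoded output of $\nu$ is within total variation distance $\lesssim\varepsilon^{1/4}$ of $(a,f(z,a))$, where $a$ is uniform on $\{0,1\}^k$.*

*(c) $\nu^*$ solves (3), and every solution of (3) minimizes $J$.*

**Theorem 2.2 (Complexity).** *Given a training set, rationals $\lambda>0$ and $J_0$, and an integer $t$ in unary, distinguishing $J^*\le J_0$ from $J^*\ge J_0+2^{-t}$ is EXP-complete, with or without biases. The corresponding problem for (3) is EXP-hard.*

*In particular, for some $c>0$, neither problem has a deterministic algorithm running in time $2^{(\text{input length})^c}$.*

The hardness is also visible in the samples, at low resolution.

**Corollary 2.1.**

*(a) On some training sets, every generator with loss at most $J^*+2^{-\mathrm{poly}(n)}$ has $2^{n^{\Omega(1)}}$ distinct outputs.*

*(b) Finding a point within distance $1/d$ of the support of some optimal generator is EXP-hard.*

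*(c) Unless $\mathrm{EXP}\subseteq\mathrm{NP/poly}$, loss $J^*+2^{-t}$ cannot always be reached by a Boolean circuit fed with random bits whose size is polynomial in the input length and $t$. This includes finite-precision networks of any depth.*

A close fit to the data does not remove the phenomenon.

**Corollary 2.2.** *Given $z$, one can compute a training set of $2d$ points, parameters $\lambda,\beta$, a local decoder, and a point $g^\circ$ with the following property. For any integer $q\ge2$, append $d(q-1)$ copies of each of $\pm g^\circ$. Then every minimizer of $J$ has $\Delta=\beta/q$ and outputs $\pm g^\circ$ with probability $1-1/q$. Conditioned on any other output, its decoded law is that of $(a,f(z,a))$.*

## 3 Two-Layer Discriminators and Moment Equations

### 3.1 ReLU Discriminators Enforce Exponentially Many Equations

A *sign problem* consists of a symmetric rational matrix $\Sigma\in[-1,1]^{p\times p}$ and disjoint subsets of $[p]$ of odd size at least three. These subsets and all singletons are its *test sets*. We require $\Sigma_{S,S}=I$ for every test set $S$.

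A *test* is a vector $w\in\{\pm1\}^S$, extended by zeros. For uniform $w$, put
$$\gamma_S=\frac1{|S|}\,\mathbb E\Big|\sum_{i\in S}w_i\Big|=2^{1-|S|}\binom{|S|-1}{(|S|-1)/2}\in[1/p,1].$$
By symmetry, $\mathbb E_w[\operatorname{sign}(w^\top\sigma)w_i]=\gamma_S\sigma_i$ for all $\sigma\in\{\pm1\}^p$ and $i\in S$.

A random $\sigma\in\{\pm1\}^p$ is an *$\varepsilon$-solution* if
$$\big\|\mathbb E[\operatorname{sign}(w^\top\sigma)\,\sigma]-\gamma_S\Sigma w\big\|_\infty\le\varepsilon\quad\text{for every test }w. \tag{4}$$
A *solution* is a $0$-solution. Multiplying $\sigma$ by an independent random sign preserves (4), so solutions may be taken symmetric.

Condition (4) prescribes exponentially many piecewise means. The right-hand sides are linear in $w$, and this allows a small training set to impose all of them.

**Lemma 3.1.** *From a sign problem one can compute in polynomial time a training set of $2d$ points with polynomially bounded entries, a matrix $B\in\mathbb Q^{p\times d}$ with $BB^\top=I/\Lambda$, and rationals $\lambda,\beta>0$. With $J_0=\beta+\lambda p/\Lambda$, the following hold with or without biases.*

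*(a) If $\sigma$ is a symmetric solution, the law of $B^\top\sigma$ has $\Delta\le\beta$ and $J\le J_0$.*

*(b) Every $\nu$ has $J(\nu)\ge J_0$. If $J(\nu)\le J_0+\varepsilon$ with $\varepsilon\le1$, then $\sigma=\operatorname{sign}(Bg)$ satisfies $\mathbb E\|g-B^\top\sigma\|^2\lesssim\varepsilon$ and is an $\varepsilon'$-solution with $\varepsilon'\lesssim\varepsilon^{1/4}$.*

### 3.2 Moment Equations Verify Circuits

A *block circuit* is a Boolean circuit with some disjoint groups of inputs, called blocks. An *$\varepsilon$-coupling* is a law on its inputs under which:

- the circuit accepts with probability at least $1-\varepsilon$;
- each block takes each value with probability within $\varepsilon$ of uniform.

A *coupling* is a $0$-coupling.

**Lemma 3.2.** *From a block circuit one can compute in polynomial time a sign problem and a local decoder such that:*

*(a) a coupling with rational weights yields a solution with rational weights;*

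*(b) every $\varepsilon$-solution decodes to an $\varepsilon'$-coupling with $\varepsilon'\lesssim\varepsilon$.*

The obstacle is that $\Sigma$ must be written down without knowing a coupling. We encode the circuit so that no two coordinates reveal anything about its wires.

## 4 Generators and Exponential-Time Computation

Fix $f$ as in Theorem 2.1. A gate-by-gate linear encoding can double its error at each of exponentially many steps, so we need a stable one.

**Lemma 4.1.** *There are a power of two $N=2^{\mathrm{poly}(k)}$ and matrices $W^{z,a}\in\{0,1\}^{N\times N}$, with entries computable in time $\mathrm{poly}(k)$, such that:*

*(a) $W^{z,a}y=\mathbf 1$ has a solution in $\{0,1\}^N$;*

*(b) if $y\in[0,1]^N$ and $\|W^{z,a}y-\mathbf 1\|_\infty\le\varepsilon$, then $|y_l-f_l(z,a)|\lesssim\varepsilon$ for $l=1,\dots,k$.*

Each generated sample will hold one position of this system. Uniform marginals force different samples to agree.

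**Lemma 4.2.** *From $z$ one can compute in polynomial time a block circuit that has a coupling with rational weights. It has designated inputs $(a,o)$ whose law, under every $\varepsilon$-coupling, is within total variation distance $\lesssim\varepsilon$ of $(a,f(z,a))$ with $a$ uniform.*

## 5 Conclusions

Changing the discriminator's activation from quadratic to ReLU turns a spectral thresholding problem into an EXP-complete one. The hard instances are convex in the generated law, and those of Theorem 2.1 have explicit optimal discriminators. The obstruction lies in the generator that the objective asks for.

The results are worst-case. They concern unrestricted generators with an output penalty, and losses that are optimal to polynomially many bits. They are consistent with the theorems of Sahiner et al., whose running times count the number of noise samples as part of the input. We do not treat weight decay on the generator or inverse-polynomial accuracy in the loss.

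# Appendix

## A Two-Layer Discriminators and Moment Equations

### A.1 Proof of Lemma 3.1

List the test sets as $S_1,\dots,S_m$, repeating singletons so that each $i\in[p]$ lies in exactly $h=8p$ of them. Put $\gamma_j=\gamma_{S_j}$ and $\rho_j=1/(h\gamma_j)$. A non-singleton has weight $\rho_j\le1/8$, and the copies of one singleton have total weight at most $1$. Hence $\rho:=\sum_j\rho_j\le2p$.

**Probes.** The space $\mathbb R^d$ has three kinds of coordinates:

- *control* coordinates $s_0$, $s_j$ for $j\in[m]$, and $s_{ji}^\pm$ for $i\in S_j$, numbering $d_0$ in all;
- *replicas* $r_{i1},\dots,r_{iR}$ for each $i\in[p]$, where $R=1024\,p\,d_0$;
- *idle* coordinates, which bring $d$ up to the next perfect square.

A *probe* is a vector $s\in\{\pm1\}^d$ satisfying
$$\sum_{j=1}^m(s_0-s_j)=2s_0,\qquad s_{ji}^++s_{ji}^-=s_0+s_j,\qquad \sum_{t}r_{it}=\frac R2\sum_{j:\,i\in S_j}(s_{ji}^+-s_{ji}^-).$$
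Write these equations as $Es=0$, with $E$ an integer matrix.

The first equation selects exactly one $j$ with $s_j=-s_0$. The second gives $s_{j'i}^\pm=s_0$ for $j'\ne j$, and $s_{ji}^\pm=\pm w_i$ for some test $w\in\{\pm1\}^{S_j}$. By the third, the replicas of $i$ all equal $w_i$ if $i\in S_j$, and sum to zero otherwise. We call $(j,w)$ the *type* of the probe. Every type occurs.

Write $\langle\phi\rangle=\sum_j\rho_j\,\mathbb E\,\phi(s)$, where in the $j$th term $s$ is uniform among probes selecting $j$. In that term $s_0$, $w$, the balanced replica groups, and the idle signs are independent and uniform on their ranges.

Let $v_i$ equal $1$ on the replicas of $i$, $\pm1/h$ on the coordinates $s_{ji}^\pm$, and $0$ elsewhere. These vectors have disjoint supports and squared norm $\Lambda=R+2/h$, with $p<\Lambda<d$. Let $B$ have rows $v_i/\Lambda$. Then
$$BB^\top=I/\Lambda,\qquad Bs=w\ \text{ for every probe of type }(j,w).$$

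Given the type, the mean of $s$ is $w_i$ on the replicas of $i\in S_j$, $\pm w_i$ on $s_{ji}^\pm$, and zero elsewhere. Since $\rho_j\gamma_j=1/h$, every $\sigma\in\{\pm1\}^p$ satisfies
$$\langle\operatorname{sign}(w^\top\sigma)\,s\rangle=\sum_i\sigma_iv_i. \tag{5}$$

**The training set.** Define a linear map on $\mathbb R^d$ by
$$As=\sum_j\sum_{i\in S_j}\gamma_j\,\frac{s_{ji}^+-s_{ji}^-}2\,B^\top\Sigma_{\cdot i}.$$
It satisfies $\|A\|_F^2\le d_0p/\Lambda\le1$. On a probe, $As=\gamma_jB^\top\Sigma w$, and so $s^\top As=\gamma_j|S_j|$. This gives $\langle s^\top As\rangle=p$.

Set
$$\theta=\|E\|_F^{-2},\quad K=\frac{4d}\theta,\quad M=K(I-\theta E^\top E)+A,\quad \beta=\frac{K\sqrt d}2,\quad\lambda=\frac\Lambda{4\rho\sqrt d}.$$
The training points are the columns of $dM$ and their negatives. Thus
$$\mathbb E_\mu|u^\top x|=\|M^\top u\|_1=\max_{s\in\{\pm1\}^d}u^\top Ms. \tag{6}$$

For a probe, $Ms=Ks+As$. Any other sign vector has $\|Es\|\ge1$. Since $(I-\theta E^\top E)^2\preceq I-\theta E^\top E$, it satisfies
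$$\|Ms\|\le K\sqrt{d-\theta}+\sqrt d\le K\sqrt d=2\beta. \tag{7}$$

**Part (a).** Let $g=B^\top\sigma$, so that $\|g\|^2=p/\Lambda<1$. By homogeneity it suffices to consider neurons with $\|u\|=1$.

For a probe, (4) gives $As=\mathbb E[\operatorname{sign}(w^\top\sigma)g]$. Hence $u^\top Ms\le2\beta+\mathbb E|u^\top g|$. Together with (6) and (7), this yields
$$\mathbb E_\mu|u^\top x|-\mathbb E|u^\top g|\le2\beta. \tag{8}$$

Both laws are symmetric, so the difference in (2) equals $\Omega/2$, where
$$\Omega=\mathbb E_\mu\max(|u^\top x|,|b|)-\mathbb E\max(|u^\top g|,|b|).$$
Clearly $\Omega\ge-1\ge-2\beta$. For the upper bound there are two cases.

- Some entry of $M^\top u$ has magnitude below $1$. Since $\|M^\top u\|\le K+1$, we get $\Omega\le\|M^\top u\|_1\le1+\sqrt{d-1}\,(K+1)\le2\beta$.
- Otherwise $|u^\top x|\ge1\ge|u^\top g|$ for all $x$ and $g$. The map $t\mapsto\max(t,|b|)$ is nondecreasing and $1$-Lipschitz, so $\Omega$ is at most the left side of (8).

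Thus $\Delta\le\beta$ and $J\le J_0$.

**A dual certificate.** We claim that for every $g\in\mathbb R^d$, with $\sigma=\operatorname{sign}(Bg)$,
$$\langle|s^\top g|\rangle\le\frac p2+\frac\Lambda2\|g\|^2-\frac\Lambda4\|g-B^\top\sigma\|^2. \tag{9}$$
When $g=B^\top\sigma$, both sides equal $p$.

Write $g=B^\top\xi+g_\perp$ with $Bg_\perp=0$, so that $\sigma=\operatorname{sign}(\xi)$. Put $y=\xi-\sigma$ and $\zeta=s^\top g_\perp$. Then $s^\top g=w^\top\xi+\zeta$, and
$$|s^\top g|=\operatorname{sign}(w^\top\sigma)\,s^\top g+e(s),\qquad e(s)=2\big(-\operatorname{sign}(w^\top\sigma)\,s^\top g\big)_+ .$$
By (5), the first term contributes $\|\xi\|_1=(p+\|\xi\|^2-\|y\|^2)/2$. It remains to bound $e(s)$.

For a non-singleton we use $|w^\top\sigma|\ge1$, which holds because $|S_j|$ is odd:
$$e(s)\le2(|w^\top y+\zeta|-1)_+\le\tfrac12(w^\top y+\zeta)^2\le(w^\top y)^2+\zeta^2 .$$

For a singleton $\{i\}$ we have $e(s)\le2(|\zeta|-|\xi_i|)_+$. If $|\xi_i|\ge1/2$, this is at most $\zeta^2$. Otherwise $y_i^2\ge1/4$, and
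$$e(s)\le2|\zeta|\le\tfrac1{32}+32\zeta^2\le\tfrac18y_i^2+32\zeta^2 .$$

The non-singletons are disjoint and have weight at most $1/8$. Summing gives $\langle e\rangle\le\|y\|^2/4+32\langle\zeta^2\rangle$.

Next, $\zeta=(s-\sum_iw_iv_i)^\top g_\perp$. The vector in parentheses has control entries of magnitude at most $2$, and vanishes on the replicas of $i\in S_j$. Its remaining entries are independent of the controls, with mean zero and covariance at most $2I$. Therefore $\mathbb E\zeta^2\le4d_0\|g_\perp\|^2$, and
$$32\langle\zeta^2\rangle\le256\,p\,d_0\|g_\perp\|^2\le\Lambda\|g_\perp\|^2/4 .$$

Inequality (9) now follows from the identities
$$\Lambda\|g\|^2=\|\xi\|^2+\Lambda\|g_\perp\|^2,\qquad \Lambda\|g-B^\top\sigma\|^2=\|y\|^2+\Lambda\|g_\perp\|^2 .$$

**Part (b).** Put $\kappa=2\Delta(\nu)/\sqrt d$. Add the bounds in (2) for the bias-free neurons $u$ and $-u$, and use (6). For every probe $s$ and every $u$, this gives
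$$\Psi_s(u):=\mathbb E_\nu|u^\top g|+\kappa\sqrt d\,\|u\|-u^\top(Ks+As)\ge0 .$$
Take $u=s$, apply $\langle\cdot\rangle$, and use (9):
$$\langle\Psi_s(s)\rangle+\frac\Lambda4\mathbb E\|g-B^\top\sigma\|^2\le\frac\Lambda2\mathbb E\|g\|^2-\frac p2+\rho d(\kappa-K)=2\rho\sqrt d\,\big(J(\nu)-J_0\big). \tag{10}$$
The left side is nonnegative, so $J(\nu)\ge J_0$.

Now let $J(\nu)\le J_0+\varepsilon$ with $0<\varepsilon\le1$. The case $\varepsilon=0$ follows by a limit. Every probe has weight at least $2^{-d}/h$, so (10) gives $\Psi_s(s)\lesssim\varepsilon$ and $\mathbb E\|g-B^\top\sigma\|^2\lesssim\varepsilon$.

Fix a probe of type $(j,w)$, and put
$$F=\mathbb E[\operatorname{sign}(w^\top\sigma)\sigma],\qquad \eta=B^\top(F-\gamma_j\Sigma w)+(\kappa-K)s .$$
We show that $\|\eta\|\lesssim\varepsilon^{1/4}$. Assume $\eta\ne0$, and let $t=\varepsilon^{1/4}$ and $u=s-t\eta/\|\eta\|$.

Since $t\|B^\top\sigma\|<1\le|w^\top\sigma|$, the numbers $u^\top B^\top\sigma$ and $w^\top\sigma$ have the same sign. Hence $\mathbb E|u^\top g|-\mathbb E|s^\top g|$ equals $(u-s)^\top B^\top F$, up to an error $\lesssim\sqrt\varepsilon$. Also
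$$\sqrt d\,\|u\|\le\tfrac12(d+\|u\|^2)=d+s^\top(u-s)+t^2/2 .$$
Consequently
$$0\le\Psi_s(u)\le\Psi_s(s)-t\|\eta\|+\kappa t^2/2+2^{\mathrm{poly}}\sqrt\varepsilon .$$
As $\kappa\le2(J_0+1)$, we obtain $\|\eta\|\lesssim\varepsilon^{1/4}$.

The $s_0$ coordinate of $\eta$ is $\pm(\kappa-K)$, so $|\kappa-K|\lesssim\varepsilon^{1/4}$. It follows that $\|F-\gamma_j\Sigma w\|\lesssim\varepsilon^{1/4}$. ∎

### A.2 Proof of Lemma 3.2

We may assume that the gates are NOT gates and NAND gates with distinct inputs, and that every input feeds a gate. By appending unconstrained uniform bits, we may also assume that every block has positive even length.

**Equations.** For the $j$th block, with wires $c_{j1},c_{j2},\dots$, introduce *public bits* $\pi_{j0},\pi_{j1},\dots$. Over $\mathbb F_2$, impose:

- $vv'+v''+1=0$ for each NAND gate;
- $v+v''+1=0$ for each NOT gate;
- $v+1=0$ for the output wire;
- $\pi_{ji}+\pi_{j0}+c_{ji}=0$ for each block wire.

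Replace each wire $v$ by a sum of three *shares* $v^1+v^2+v^3$, and expand. Each equation now has between $4$ and $13$ terms. A term contains at most one share of any wire and at most one public bit.

For each equation, form the complete graph on its terms and put a new *pad* bit on each edge. The *cell* of a term consists of its variables and its incident pads. An assignment to the cell is *legal* if the term equals the sum of those pads. If all cells are legal, then all equations hold, because each pad is counted twice.

**The sign problem.** The coordinates of $\sigma$ are:

- a reference coordinate $\sigma_0=1$;
- $\sigma_v=(-1)^v$ for each share, public bit, or pad $v$;
- an indicator $\sigma_{C,\alpha}$ for each cell $C$ and legal assignment $\alpha$, equal to $1$ if $C$ has assignment $\alpha$ and to $-1$ otherwise.

The non-singleton test sets consist of the public bits of one block each. Consider the homogeneous relations
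$$\sum_\alpha(\sigma_{C,\alpha}+\sigma_0)=2\sigma_0,\qquad\sum_\alpha(-1)^{\alpha_v}(\sigma_{C,\alpha}+\sigma_0)=2\sigma_v\quad(v\in C). \tag{11}$$
A sign vector satisfies all of them exactly when $\sigma_0\sigma$ encodes an assignment in which every cell is legal.

Define $\Sigma_{il}$ as the mean of $\sigma_i\sigma_l$ under the following *reference law*. All variables are independent uniform bits, conditioned on the legality of those cells, at most two, of which $i$ or $l$ is an indicator. Each entry is a computation on a bounded number of bits. Clearly $\Sigma_{S,S}=I$ on test sets.

A cell has at least three pads, so its variables stay pairwise independent and uniform when we condition on its legality. The submatrix of $\Sigma$ on the coordinates in (11) is therefore the second-moment matrix under this single conditioning. Hence each relation $c^\top\sigma=0$ in (11) satisfies
$$c^\top\Sigma c=0, \tag{12}$$
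whether or not a coupling exists.

**Part (a).** We use a standard fact. On a connected graph, edge bits with prescribed parities at the vertices exist exactly when the parities sum to zero. In that case their number does not depend on the parities.

Draw the wires from the coupling. Then draw the bits $\pi_{j0}$ uniformly, the shares uniformly subject to their sums, and the pads uniformly subject to legality. The public bits of a block are jointly uniform. Each single public bit is independent of those of any other block, because of $\pi_{j0}$.

Two coordinates of $\sigma$ involve at most two shares of any wire and at most two public bits. These are independent and uniform.

The pads involved come from at most two objects, each a vertex (a cell) or an edge (a pad). Deleting two such objects from a complete graph on at least four vertices leaves it connected. By the fact above, the pads involved are uniform subject to the legality of the cells involved, even given all shares and public bits.

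This is the reference law, since the number of legal pad choices does not depend on the other variables. Thus $\mathbb E\sigma\sigma^\top=\Sigma$, which is (4) for singletons.

Now let $S$ be the set of public bits of a block. Given all wires and public bits, the mean of a coordinate $\sigma_i$ is a fixed function of at most one public bit. That bit either lies in $S$ or is independent of $\sigma_S$. So $\mathbb E[\sigma_i\mid\sigma_S]$ is affine in $\sigma_S$.

Since $\sigma_S$ is uniform, the linear coefficients are $\Sigma_{il}$ for $l\in S$, and $\operatorname{sign}(w^\top\sigma)$ has mean zero. Therefore $\mathbb E[\operatorname{sign}(w^\top\sigma)\sigma_i]=\gamma_S(\Sigma w)_i$.

**Part (b).** Decode a wire by $(-1)^v=\sigma_0\sigma_{v^1}\sigma_{v^2}\sigma_{v^3}$.

The singleton tests show that $\mathbb E\sigma\sigma^\top$ is entrywise within $\varepsilon$ of $\Sigma$. The relations have integer coefficients, so by (12) each fails with probability at most $\mathbb E(c^\top\sigma)^2\le\|c\|_1^2\varepsilon$. Outside an event of probability $\lesssim\varepsilon$, the circuit thus accepts the decoded input, and $(-1)^{c_{ji}}=\sigma_{\pi_{ji}}\sigma_{\pi_{j0}}$.

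It remains to check the marginals. Let $S$ be the set of public bits of a block, and write $\sigma^T=\prod_{l\in T}\sigma_l$. For $T\subseteq S$,
$$\mathbb E_w[\operatorname{sign}(w^\top\sigma)\,w^T]=\widehat{\mathrm{Maj}}(T)\,\sigma^T .$$
Every odd-level Fourier coefficient of majority is nonzero (O'Donnell, 2014, Theorem 5.19), and so has magnitude at least $2^{-|S|}$.

Take $|T|$ odd and $i\in S\setminus T$. Multiply the $i$th coordinate of (4) by $w^T$ and average over $w$. Since $(\Sigma w)_i=w_i$, this gives $|\mathbb E\sigma^{T\cup\{i\}}|\le2^{|S|}\varepsilon$.

Every nontrivial character of $(\sigma_{\pi_{ji}}\sigma_{\pi_{j0}})_i$ has this form. Fourier inversion completes the proof. ∎

## B Generators and Exponential-Time Computation

### B.1 Proof of Lemma 4.1

Choose $T=2^\tau$, with $\tau=\mathrm{poly}(k)$, exceeding the time and space used by a one-tape machine for $f$. Run the machine on a cyclic tape of $T$ cells. We assume it finishes with $f(z,a)$ in cells $1,\dots,k$ and its head elsewhere, and then idles.

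Encode cell contents, including the head state, in a field $\mathbb F$ of characteristic two, with the symbols $0,1$ encoded as $0,1$. The update rule is a polynomial $\varphi$ of bounded degree in three adjacent cells.

Let $Y_t:\mathbb F^\tau\to\mathbb F$ be the multilinear extension of the configuration at time $t$. We can evaluate $Y_0$ in polynomial time, since only $O(k)$ cells are nonblank. Moreover,
$$Y_{t+1}(\xi)=\sum_{i,j,l\in\{0,1\}^\tau}\mathrm{eq}(\xi,j)\,\mathrm{adj}(i,j,l)\,\varphi\big(Y_t(i),Y_t(j),Y_t(l)\big).$$
Here $\mathrm{eq}$ is the multilinear extension of equality, and $\mathrm{adj}$ arithmetizes a polynomial-size formula stating that $i,j,l$ are consecutive.

At each time step, list the summand and then its $3\tau$ partial sums, summing out one Boolean variable at a time. This gives polynomials
$$Q_0=Y_0,\ Q_1,\ \dots,\ Q_L=Y_T,\qquad L=(3\tau+1)T,$$
on $\mathbb F^{4\tau}$, of degree at most some $\ell=\mathrm{poly}(k)$ that does not depend on $\mathbb F$. Each $Q_t(\xi)$ is computable in polynomial time from the values of $Q_{t-1}$ at three points determined by $(t,\xi)$.

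Choose $|\mathbb F|=2^{\mathrm{poly}(k)}\ge8\ell L$. Such a field can be constructed in deterministic polynomial time (Shoup, 1990).

Let $\Gamma_{t,\xi}$ be a curve of degree at most two through the three points, and put $P_{t,\xi}=Q_{t-1}\circ\Gamma_{t,\xi}$. Then $Q_t(\xi)=\Phi_{t,\xi}(P_{t,\xi})$, for a polynomial-time map $\Phi_{t,\xi}$ defined on all univariate polynomials $P$ of degree at most $2\ell$.

Introduce real unknowns $y(t,\xi,v)$ for $v\in\mathbb F$, and $y'(t,\xi,P)$. For all $\xi$, all $t\ge1$, and all $\omega,v\in\mathbb F$, impose
$$y(0,\xi,Q_0(\xi))=1,$$
$$y(t-1,\Gamma_{t,\xi}(\omega),v)+\sum_{P:\,P(\omega)\ne v}y'(t,\xi,P)=1, \tag{13}$$
$$y(t,\xi,v)+\sum_{P:\,\Phi_{t,\xi}(P)\ne v}y'(t,\xi,P)=1. \tag{14}$$
For the point $\xi_l$ naming output cell $l$, also impose $y(L,\xi_l,0)+y(L,\xi_l,1)=1$.

Index rows and columns from $0$, and make $y(L,\xi_l,1)$ column $l$. Pad with zero columns and repeated rows to obtain $W^{z,a}$. The indicators of the true values and true polynomials solve the system, which proves (a).

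For (b), let $\delta_t=\max_\xi\big(1-y(t,\xi,Q_t(\xi))\big)$, so that $\delta_0\le\varepsilon$. Fix $(t,\xi)$, and let $m$ be the total of $y'(t,\xi,P)$ over $P\ne P_{t,\xi}$.

Average (13) over $\omega$, taking $v=P_{t,\xi}(\omega)$. Distinct polynomials agree at no more than $2\ell$ points, so
$$m\Big(1-\frac1{4L}\Big)\le\delta_{t-1}+\varepsilon .$$
By (14), $1-y(t,\xi,Q_t(\xi))\le m+\varepsilon$. Therefore $\delta_t\le(\delta_{t-1}+2\varepsilon)/(1-\frac1{4L})$, and $\delta_L\le2(2L+1)\varepsilon$. The output equations then give $|y_l-f_l(z,a)|\le\delta_L+\varepsilon$. ∎

### B.2 Proof of Lemma 4.2

One block is an *address* $\alpha=(a,i,j)$ in $\mathcal A=\{0,1\}^k\times\mathbb Z_N\times\mathbb Z_N$. There are also input bits $y,c,c',o_1,\dots,o_k$. The circuit demands:

- $c=\mathbf 1[j\ne0]\,c'+W^{z,a}_{ij}\,y$ over the integers;
- $c=1$ if $j=N-1$;
- $o_l=y$ if $j=l$.

A *link* $(v',\pi,v)$ consists of two of these bits, possibly the same one, and a permutation $\pi$ of $\mathcal A$. It adds two blocks with values in $\mathcal A\times\{0,1\}$. The circuit demands that they equal $(\pi\alpha,v')$ and $(\alpha,1-v)$, in either order. We use the links
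$$(y,\ i\mapsto i-1,\ y),\qquad(c',\ j\mapsto j-1,\ c),\qquad(o_l,\ j\mapsto j-1,\ o_l)\quad(l\in[k]).$$

**A coupling exists.** For each $a$, fix a Boolean solution $y^a$ from Lemma 4.1. At address $(a,i,j)$, set
$$y=y^a_j,\qquad c=\sum_{j'\le j}W^{z,a}_{ij'}y^a_{j'},\qquad o=f(z,a),$$
and let $c'$ be the value of $c$ at $(a,i,j-1)$. Choose the address and the order within each link uniformly.

All demands hold. A link block contains a uniform address, together with the value of $v$ there or its complement, each with probability $1/2$. It is therefore uniform.

**Every approximate coupling computes $f$.** Write $\approx$ for equality up to an error $\lesssim\varepsilon$. For a bit $v$, let
$$\bar v(\alpha)=|\mathcal A|\,\Pr[\text{address}=\alpha,\ v=1].$$
Add the probabilities that the two blocks of a link equal $(\pi\alpha,1)$. This gives $\bar v'(\alpha)+1-\bar v(\pi\alpha)\approx1$, so $\bar v'(\alpha)\approx\bar v(\pi\alpha)$.

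Chaining at most $N$ such relations, we get $\bar y(a,i,j)\approx\bar y(a,0,j)$. The demands on $c$ telescope to
$$\sum_jW^{z,a}_{ij}\,\bar y(a,0,j)\approx\bar c(a,i,N-1)\approx1 .$$
Truncate $\bar y$ at $1$, which changes it by $\lesssim\varepsilon$, and apply Lemma 4.1(b). Then
$$\bar o_l(a,i,j)\approx\bar o_l(a,i,l)\approx\bar y(a,0,l)\approx f_l(z,a).$$
Since the address is nearly uniform, the lemma follows. ∎

## C Main Results

### C.1 Proof of Theorem 2.1

Apply Lemmas 4.2, 3.2 and 3.1 in that order. A symmetric solution with rational weights exists. By Lemma 3.1, $J^*=J_0$, and the law $\nu^*$ of $B^\top\sigma$ attains it.

The function $D^*(g)=\langle|s^\top g|\rangle/(2\rho\sqrt d)$ is an admissible discriminator. By (6),
$$\mathbb E_\mu D^*-\mathbb E_{\nu^*}D^*\ge\frac{\langle s^\top Ms\rangle-p}{2\rho\sqrt d}=\beta,$$
so $D^*$ is a best response to $\nu^*$. By (9), every point $B^\top\sigma$ minimizes $\lambda\|g\|^2-D^*(g)$, so $\nu^*$ is a best response to $D^*$. This proves (a).

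The decoder reads $\sigma_i$ from the sign of the first replica of $i$, and then applies the decoder of Lemma 3.2. That coordinate of $B^\top\sigma$ equals $\sigma_i/\Lambda$. So the reading differs from $\operatorname{sign}(Bg)$ only if $\|g-B^\top\sigma\|\ge1/\Lambda$, which has probability $\lesssim\varepsilon$. Part (b) now follows from Lemmas 3.1(b), 3.2(b) and 4.2.

Finally, every $\nu$ feasible for (3) satisfies
$$J^*\le J(\nu)\le\beta+\lambda\,\mathbb E_\nu\|g\|^2, \tag{15}$$
and $\nu^*$ is feasible and gives equality throughout. This proves (c). ∎

### C.2 Proof of Theorem 2.2

**Hardness.** Let $\mathcal L\in\mathrm{EXP}$, and take $f_1(z,a)=\mathbf 1[z\in\mathcal L]$. Add the demand $o_1=1$ to the circuit of Lemma 4.2, and apply Lemmas 3.2 and 3.1.

If $z\in\mathcal L$, a coupling exists, and $J^*=J_0$.

If $z\notin\mathcal L$, every $\varepsilon$-coupling satisfies $1-\varepsilon\le\Pr[o_1=1]\lesssim\varepsilon$, which forces $\varepsilon\ge2^{-\mathrm{poly}}$. Lemmas 3.1(b) and 3.2(b) then give $J^*\ge J_0+2^{-t}$ for some $t=\mathrm{poly}(k)$.

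By (15), the value of (3) is $p/\Lambda$ in the first case and at least $p/\Lambda+2^{-t}/\lambda$ in the second. The running-time bound follows from the deterministic time hierarchy theorem.

**Membership.** Let $r\ge1$ be a rational bound on the norms of the data, and let $\varepsilon$ be a small constant multiple of $2^{-t}$. Neurons are $1$-Lipschitz, so the point mass at zero has loss at most $r$. We may therefore assume $\mathbb E\|g\|^2\le r/\lambda$.

Put $L=r+r/(\lambda\varepsilon)$. Move every output of norm above $L$ to zero, and round all other outputs toward zero on a grid of mesh $\varepsilon/d$. This does not increase the penalty, and it changes $\Delta$ by at most $2\varepsilon$.

For such laws, biases with $|b|\le L$ suffice, and the difference in (2) is $O(L)$-Lipschitz in $(u,b)$. Restricting $(u,b)$ to a grid of mesh $\varepsilon/(dL)$ costs $O(\varepsilon)$. What remains is a linear program with $(dL/\varepsilon)^{O(d)}$ variables and constraints, which can be solved in exponential time. ∎

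### C.3 Proof of Corollary 2.1

(a) Choose $\varepsilon=2^{-\mathrm{poly}(k)}$ so that the distance in Theorem 2.1(b) is at most $1/2$. The decoded string $a$ then takes at least $2^{k-1}$ values, while $n=\mathrm{poly}(k)$.

(b) Take $f_1(z,a)=\mathbf 1[z\in\mathcal L]$ in Theorem 2.1. An optimal generator is supported on finitely many points $B^\top\sigma$, and each of them decodes to the correct answer. The coordinates read have magnitude $1/\Lambda>1/d$, so the perturbation does not change their signs.

(c) Take $z=0^k$ and $f_1(z,a)=\mathbf 1[a\in\mathcal L]$. Choose $t$ so that the distance in Theorem 2.1(b) is at most $2^{-k}/10$. The decoded output begins with $(a,1)$ with probability at least $0.9\cdot2^{-k}$ if $a\in\mathcal L$, and at most $0.1\cdot2^{-k}$ otherwise.

With the generator circuit as advice, the set lower bound protocol of Goldwasser & Sipser (1986) separates these cases. Hence $\mathcal L\in\mathrm{AM/poly}=\mathrm{NP/poly}$. ∎

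### C.4 Proof of Corollary 2.2

Duplicate the coordinates of the sign problem used for Theorem 2.1. That is, use vectors $(\sigma,\sigma')$ and the matrix $\begin{pmatrix}\Sigma&\Sigma\\\Sigma&\Sigma\end{pmatrix}$, keeping the non-singleton test sets in the first copy. The solutions are exactly the pairs $(\sigma,\sigma)$ with $\sigma$ an original solution.

Apply Lemma 3.1, and let $J$ be the loss for the resulting $2d$ points. Put $g^\circ=B^\top(\mathbf 1,-\mathbf 1)$, and let $\nu^\circ$ be uniform on $\pm g^\circ$. The enlarged training set has law $(\mu+(q-1)\nu^\circ)/q$.

For a generator $\nu$, consider the signed measure $\nu'=q\nu-(q-1)\nu^\circ$. On the enlarged set, $\nu$ has discrepancy $\Delta(\nu')/q$, and its loss is $J(\nu')/q$ plus a constant.

The proof of Lemma 3.1(b) applies to $\nu'$, because every pointwise inequality integrated there is an equality at $\pm g^\circ$. Hence $J(\nu')\ge J_0$, and this bound is attained. For a minimizer, $\nu'$ is carried by the points $B^\top(\sigma,\sigma')$, satisfies (4) exactly, and has $\Delta(\nu')=\beta$.

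Each form $(\sigma_i-\sigma_i')-(\sigma_0-\sigma_0')$ has zero second moment under $\nu'$ and under $\nu^\circ$, and therefore under $\nu$. So $\nu$ is carried by $\{\sigma=\sigma'\}\cup\{\pm g^\circ\}$.

Since $(\sigma_0-\sigma_0')^2$ integrates to zero under $\nu'$, the pair $\pm g^\circ$ has $\nu$-mass $1-1/q$. The integrands in (4) are even, so the contribution of this pair to $\nu'$ cancels. Thus $\nu$ conditioned on $\sigma=\sigma'$ is a solution, and it decodes as claimed. ∎
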